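# Second-Order Bootstrap Error Estimation for Randomized Matrix Multiplication, Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopes, Wang, and Mahoney proposed a bootstrap for the entrywise error of a sketched matrix product. For arbitrary input matrices, they proved that it approximates the error distribution at rate $t^{-1/8}$ in the Lévy–Prohorov metric, where $t$ is the sketch size. We improve this to the optimal rate $t^{-1/2}$, up to logarithms, for all three of their sketch types. Our principal result goes past that rate: for every sub-Gaussian sketch, the bound computed from $B$ bootstrap samples has coverage error $t^{-1}$, up to logarithms. No density, Cramér condition, or covariance condition is needed, so random sign sketches are included. The result holds whenever $B$ is below $t$ by a polylogarithmic factor. This range is nearly sharp, because the coverage error can return to order $t^{-1/2}$ once $B$ exceeds a constant multiple of $t$.

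**Keywords:** matrix sketching, bootstrap methods, second-order accuracy, lattice distributions

## 1. Introduction

A randomized matrix computation is most useful when it comes with a trustworthy statement about its own error. The bootstrap can produce such a statement from the sketch alone. This paper studies how accurate the statement is when nothing is assumed about the input matrices.

### 1.1 Randomized matrix multiplication

Let $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf B\in\mathbb R^{n\times d'}$ be fixed, and let $\mathbf S\in\mathbb R^{t\times n}$ be a random sketching matrix. The product $\mathbf A^T\mathbf B$ is approximated by $(\mathbf{SA})^T(\mathbf{SB})$, with entrywise error
$$\varepsilon_t=\|\mathbf A^T\mathbf S^T\mathbf S\mathbf B-\mathbf A^T\mathbf B\|_\infty,\qquad Z_t=\sqrt t\,\varepsilon_t .$$

### 1.2 Problem formulation

Lopes, Wang, and Mahoney (2019), henceforth LWM, construct a bootstrap version $Z_t^\star$ of $Z_t$. Their main theorem states that, with high probability,
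$$d_{\rm LP}\big(\mathcal L(Z_t),\mathcal L(Z_t^\star|\mathbf S)\big)\le C\,(b^{1/2}+b^{3/4})\sqrt{\log d}\;t^{-1/8}.\tag{1}$$
Here $b$ is a scale parameter, $d\asymp d'$, and $d$ and $t$ are polynomially related.

Two questions follow. The first is the correct exponent in (1). The second concerns the *coverage error*, which is the difference between the actual and nominal probabilities that the reported bound exceeds $\varepsilon_t$. The coverage error can be much smaller than the distance in (1), since fluctuations of the bootstrap may cancel on average.

### 1.3 Contributions

Theorem 1 replaces the exponent $1/8$ by $1/2$ and removes the relations among $d$, $d'$, and $t$. Theorem 2 gives coverage error near $1/t$ for all sub-Gaussian sketches, including for the extrapolated bound of LWM. It applies even when the distribution function of $Z_t$ has jumps of order $t^{-1/2}$, which rule out a continuous Edgeworth approximation of the required accuracy. Theorem 3 shows that both exponents, and the permitted number of bootstrap samples, are sharp up to logarithms.

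### 1.4 Related work

We suppress logarithmic factors and write $t$ for the sample size. In Kolmogorov distance, Chernozhukov et al. (2022) obtained the rate $t^{-1/4}$ for high-dimensional maxima, and Gao and Zhang (2026) obtained $t^{-1/3}$ for Gaussian approximation. The rate $t^{-1/2}$ is now known for arbitrary correlations (Chernozhukov et al., 2026; He and Cheng, 2026; Lopes and Masini, 2026).

The bootstrap theorem of Lopes and Masini is closest to Theorem 1, and has better logarithmic factors. It assumes that coordinates, and their pairwise sums and differences, have sub-Gaussian norms controlled by their standard deviations. This can fail in sketching. Also, a Kolmogorov bound does not imply a Lévy–Prohorov bound at the same rate.

The closest result to Theorem 2 is due to Koike (2026), who proves second-order accuracy in high dimensions assuming a Stein kernel and a nondegenerate covariance matrix. Neither is available here. Expansions for a different statistic, the self-normalized sum, appear in arXiv:2612.33613. In fixed dimension, the relevant ideas are classical: parity cancellation for two-sided intervals (Hall, 1992), the order-statistic formula for finite $B$ (Hall, 1986), expansions for smooth functions (Götze and Hipp, 1978), and smoothing of lattice statistics (Lahiri, 1993).

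Our proofs bound derivatives of every order up to a logarithm for Gaussian measures of polyhedra. Facet decompositions were used for low-order derivatives by Fang et al. (2023), Gao and Zhang (2026), and Lopes and Masini (2026). We also borrow projection arguments from Nazarov (2003) and Meyer and Woodroofe (2000), and an identity from Bergström (1951). Lemmas 7 and 8 were suggested by Boolean analogues in Paturi et al. (1997) and Tal (2017).

**Outline.** Sections 2 and 3 give the notation and the algorithm. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

**Notation and terminology.** Throughout, $t\ge2$ and
$$p=6dd',\qquad L=\log(pt),\qquad \nu=\sqrt{\|\mathbf A^T\mathbf A\|_\infty\|\mathbf B^T\mathbf B\|_\infty}.$$
The Euclidean norm is $|\cdot|$. Standard Gaussian measure is $\gamma$, and $\phi,\Phi$ are the univariate density and distribution function. The symbols $G$ and $\zeta$ denote a standard Gaussian vector and scalar, independent of all else. The distance $d_{\rm LP}(\mu,\mu')$ is the infimum of those $\delta$ for which $\mu(A)\le\mu'(A^\delta)+\delta$ for all Borel sets $A$, where $A^\delta$ is the closed $\delta$-neighborhood.

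**Examples of sketching matrices.** Let $\mathbf s_1,\dots,\mathbf s_t$ be the rows of $\sqrt t\,\mathbf S$. We consider the three types in LWM, each with a scale parameter $b$.

- **(a) Sub-Gaussian projection.** The entries of the $\mathbf s_i$ are i.i.d. copies of a sub-Gaussian variable $s$ with mean 0 and variance 1. Put $b=\nu$.
- **(b) Length sampling.** Independently, $\mathbf s_i=\mathbf e_l/\sqrt{p_l}$ with probability $p_l\propto|\mathbf A^T\mathbf e_l||\mathbf B^T\mathbf e_l|$. Put $b=\|\mathbf A\|_F\|\mathbf B\|_F$.
- **(c) SRHT.** The $\mathbf s_i$ are sampled uniformly with replacement from the rows of $\mathbf H\mathbf D^\circ$, where $\mathbf H$ is the Walsh–Hadamard matrix and $\mathbf D^\circ$ is diagonal with independent random signs. Put $b=\nu\log(2n)$.

## 3. Methodology

### 3.1 Multiplier bootstrap algorithm

Let $\mathbf D_i=\mathbf A^T\mathbf s_i\mathbf s_i^T\mathbf B$, and let $\bar{\mathbf D}$ be their average, which is the sketched product. We use the algorithm of LWM, with the sample quantile specified as an order statistic.

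> **Algorithm 1.** Generate $B$ conditionally independent copies of
> $$\varepsilon_t^\star=\Big\|\frac1t\sum_{i=1}^t\xi_i(\mathbf D_i-\bar{\mathbf D})\Big\|_\infty,\qquad \xi_i\text{ i.i.d. }N(0,1).$$
> Return the $k$th smallest value $\varepsilon^\star_{(k)}$, with nominal coverage $k/(B+1)$.

We write $Z_t^\star=\sqrt t\,\varepsilon_t^\star$. If further rows are appended to reach size $Jt$, the extrapolated bound for $\varepsilon_{Jt}$ is $\varepsilon^\star_{(k)}/\sqrt J$.

### 3.2 Intuition for the role of $B$

Three effects could produce coverage error of order $t^{-1/2}$: skewness, correlation between the error and its estimate, and discreteness. Symmetry of the norm cancels the first two. The third is averaged out by the Monte Carlo noise in $\varepsilon^\star_{(k)}$, whose relative size $B^{-1/2}$ exceeds the lattice spacing when $B\ll t$. The difficulty is that this noise is one-dimensional, while the discreteness occurs in $dd'$ dimensions. A convexity argument in Appendix D shows that one dimension of smoothing is enough.

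## 4. Main results

In the upper bounds below, $c$ is an absolute constant.

**Theorem 1.** *In cases (a) and (b), with probability at least $1-1/t$,*
$$d_{\rm LP}\big(\mathcal L(Z_t),\mathcal L(Z_t^\star|\mathbf S)\big)\le C\Big(\frac{bL^c}{\sqrt t}+\frac1t\Big).$$
*In case (c), the same holds for $\mathcal L(Z_t|\mathbf D^\circ)$ with probability at least $1-1/t-1/n$. The constant $C$ depends only on $\|s\|_{\psi_2}$ in case (a), and is absolute otherwise.*

**Theorem 2.** *In case (a), there is a constant $C$, depending only on the law of $s$, with the following property. Suppose that $\varepsilon_t$ is not almost surely zero, that $2\le k\le B\le2k$, and that $B\le t/(CL^c)$. Then for every integer $J\ge1$,*
$$\Big|\,\mathbb P\big(\varepsilon_{Jt}\le\varepsilon^\star_{(k)}/\sqrt J\big)-\frac k{B+1}\Big|\le\frac{CL^c}{t}.$$

**Remarks.** The case $J=1$ is the basic algorithm. The bound is uniform in $\mathbf A$, $\mathbf B$, their scale, $n$, and $J$. The conditions on $k$ include every nominal level $k/(B+1)$ above $1/2$.

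**Theorem 3.** *Let $\mathbf A=(1,0)^T$ and $\mathbf B=(0,1)^T$, and let $s$ be a uniform random sign. Put $\pi_k=\mathbb P(\varepsilon_t\le\varepsilon^\star_{(k)})$. There are absolute constants $c_0,C_0>0$ such that the following hold as $t\to\infty$.*

1. *With probability tending to one, the distance in Theorem 1 is at least $c_0/\sqrt t$.*
2. *For fixed even $B$, we have $\pi_B=B/(B+1)-c_B/t+o(1/t)$ with $c_B>0$.*
3. *If $t$ is large and $B\ge C_0t$, then $|\pi_k-k/(B+1)|\ge c_0/\sqrt t$ for some $k\in[B/2,B]$.*

## 5. Conclusions and extensions

For sub-Gaussian sketches, the inexpensive regime with few bootstrap samples is second-order accurate on every input. For sign sketches, taking many more samples can make coverage less accurate. Two limitations remain. The exponent $c$ is large and has not been optimized, and second-order accuracy is not claimed for length sampling or SRHT.

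# Appendices

**Outline of appendices.** Appendix A states three propositions, which are proved in Appendices B, D, and E. Theorems 1, 2, and 3 are proved in Appendices C, F, and G. Appendix H contains standard facts.

**Conventions used in proofs.** The notation $\tilde O(x)$ means a quantity bounded in absolute value by $CL^cx$. Here $c$ is absolute, and $C$ has the dependence stated in the relevant theorem. Constants may change between lines. Where a bound is otherwise trivial, we assume that $t$ exceeds a suitable $\tilde O(1)$. Put $\bar L=\lceil L\rceil$.

## Appendix A. The approximation results

### A.1 Derivatives of Gaussian averages

Fix at most $p$ vectors $a_j$, called *slopes*, in a Euclidean space of dimension at most $p$. A vector is *$m$-sparse* if it lies in the span of at most $m$ slopes.

Consider three functions of the form $M_i(x)=\max_{j\in\mathcal J_i}(\langle a_j,x\rangle-b_{ij})$. A *test function* is a measurable function, bounded by 1 in absolute value, of their three values and their three smallest maximizing indices. For $\Sigma\succ0$, write
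$$f_\Sigma(x)=\mathbb Ef(x+\Sigma^{1/2}G).$$
We often use the heat equation $\frac{d}{du}f_{\Sigma+u\Delta}=\frac12\langle\nabla^2f_{\Sigma+u\Delta},\Delta\rangle$.

For a $q$-linear form $T$, let $[T]$ be the supremum of $|T(v_1,\dots,v_q)|$ over $|v_i|\le1$. Let $[T]_{m,\Sigma}$ be the supremum over $m$-sparse $v_i$ with $v_i^T\Sigma v_i\le1$, and put $[T]_m=[T]_{m,I}$.

**Proposition 4.** *There are $\Lambda,m=\tilde O(1)$ such that, for all test functions and all $1\le q\le10L$,*
$$|\langle\nabla^qf_\Sigma(x),T\rangle|\le\Lambda^q\,|f|_\Sigma(x)\,[T]_{m,\Sigma}+(pt)^{-10q}\lambda_{\min}(\Sigma)^{-q/2}[T].\tag{2}$$

Let $\mathcal V$ consist of an orthonormal basis and a $\frac12$-net of the unit sphere of each span of at most $m$ slopes. We can arrange that $\log|\mathcal V|=\tilde O(1)$. Define
$$\|T\|_*=\max_{v_i\in\mathcal V}|T(v_1,\dots,v_q)|.$$
This norm is multiplicative under tensor products. It satisfies $[T]_m\le2^q\|T\|_*$ and $[T]\le p^{q/2}\|T\|_*$. Therefore, if $\Sigma\succeq\sigma^2t^{-3}I$ and $v^T\Sigma v\ge\sigma^2|v|^2$ for all $m$-sparse $v$, then
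$$|\langle\nabla^qf_\Sigma(x),T\rangle|\le(2\Lambda/\sigma)^q\,\|T\|_*\,\big(|f|_\Sigma(x)+t^{-5}\big).\tag{3}$$

### A.2 An expansion with one-dimensional smoothing

Call a random vector *polynomial* if its coordinates are centered orthonormal polynomials of degree at most 4 in independent copies of $s$. Let $Y_1,\dots,Y_t$ be i.i.d. polynomial vectors, and put $W=t^{-1/2}\sum_iY_i$. With the Hermite tensors $H_q(x)=\mathbb E(x+\mathrm iG)^{\otimes q}$, define
$$\mathcal E(f)=\mathbb Ef(G)+\frac1{6\sqrt t}\,\mathbb E\big[f(G)\langle H_3(G),\mathbb EY_1^{\otimes3}\rangle\big].$$

**Proposition 5.** *There is $\lambda=\tilde O(1)$ with the following property. Let $M$ be a maximum of linear functions whose slopes have length at most $1/\tau$, where $0<\tau\le1$. If $h\ge\lambda/(\tau\sqrt t)$ and $f=\Phi((1-M)/h)$, then*
$$\mathbb Ef(W)=\mathcal E(f)+\tilde O(h^2).$$

### A.3 Local averages of the coverage error

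In the setting of Theorem 2, write the entries of $\pm(\mathbf D_i-\mathbf A^T\mathbf B)$ as $\langle a_j,X_i\rangle$, where the coordinates of $X_i$ are an orthonormal basis for their span. Then $X_i$ is polynomial. Rescale $\mathbf A$ so that $\max_j|a_j|=1$, and put $\|x\|=\max_j\langle a_j,x\rangle$.

Let $F$ be the distribution function of $\|G\|$. Let $\hat F$ be the conditional distribution function of $Z_t^\star$, which is that of $\|\hat\Sigma^{1/2}G\|$ for
$$\hat\Sigma=\tilde\Sigma-\bar X\bar X^T,\qquad\tilde\Sigma=\frac1t\sum_{i\le t}X_iX_i^T .$$
The coverage error of the exact bootstrap quantile at level $F(e^y)$ is
$$\mathrm{err}(y)=\mathbb P\big(Z_{Jt}\le\hat F^{-1}(F(e^y))\big)-F(e^y).$$

**Proposition 6.** *There is $\lambda'=\tilde O(1)$ such that, if $t^{-2}\le F(r)\le1-t^{-2}$ and $h\ge\lambda'/(\min(r,1)\sqrt t)$, then*
$$\mathbb E\,\mathrm{err}(\log r+h\zeta)=\tilde O(h^2).$$

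## Appendix B. Proof of Proposition 4

**Lemma 7.** *Let $K=\{z:\langle a_j,z\rangle\le b_j\ \forall j\}$ have at most $p$ irredundant constraints, with $|a_j|=1$. Suppose $\gamma(K)\ge e^{-\ell}$ with $\ell\ge1$. Let $w_j\gamma(K)$ be the Gaussian surface measure of facet $j$. Then some subspace $E$, spanned by at most $\ell$ of the $a_j$, satisfies*
$$\sum_jw_j\,\mathrm{dist}(a_j,E)\le C\ell\log(ep).$$

*Proof.* Let $X\sim\gamma(\cdot|K)$, $\bar x=\mathbb EX$, and $\delta_j=b_j-\langle a_j,\bar x\rangle>0$.

Select slopes one at a time, for as long as some $a_j$ is at distance at least $3\delta_j$ from the span of those already selected. Suppose $r$ are selected. The joint density of the corresponding variables $\langle a_j,G\rangle$ is at most $\prod(3\sqrt{2\pi}\delta_j)^{-1}$. Summing over the selected indices, Jensen's inequality gives
$$e^{-r}\le\mathbb E\exp\Big(-\sum\frac{b_j-\langle a_j,X\rangle}{\delta_j}\Big)\le e^\ell(3\sqrt{2\pi})^{-r}\le e^{\ell-2r}.$$
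So $r\le\ell$, and the span $E$ satisfies $\mathrm{dist}(a_j,E)\le3\delta_j$ for all $j$. It remains to bound $\sum_jw_j\delta_j$.

Put $\epsilon=c_1/\log(ep)$ for a small constant $c_1$, and set
$$\rho=\sqrt{1-\epsilon},\qquad Y=\rho X+\sqrt\epsilon\,G,\qquad Y'=\rho G-\sqrt\epsilon\,X .$$
Let $v(y)=y-\Pi(y)$, where $\Pi$ is the projection onto
$$K'=\{y:\langle a_j,y\rangle\le\rho(b_j-\epsilon\delta_j)\ \forall j\}.$$
The map $v$ is Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projector $P(y)$ onto the span of the slopes active at $\Pi(y)$, and $P(y)v(y)=v(y)$. Write $v=v(Y)$ and
$$\mathsf n=\mathbb E\,\mathrm{rank}\,P(Y),\quad\mathsf e^2=\mathbb E|v|^2,\quad I_1=\mathbb E\langle Y-\rho\bar x,v\rangle,\quad I_2=\rho\mathsf n-\mathbb E\langle X,v\rangle .$$
Gaussian integration by parts gives $\mathbb E\langle G,v\rangle=\sqrt\epsilon\,\mathsf n$. We need four estimates.

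(i) Log-concavity of $u\mapsto\gamma(K-u)$ gives $\mathbb Ee^{\langle u,X-\bar x\rangle}\le e^{|u|^2/2}$, and the same bound follows for $Y-\rho\bar x$. Hence $\mathbb Ee^{|P(Y-\rho\bar x)|^2/4}\le2^{r/2}$ for a fixed projector $P$ of rank $r$. At most $p^r$ projectors of rank $r$ occur, so
$$\mathbb E\exp\big(|P(Y)(Y-\rho\bar x)|^2/4-\log(3p)\,\mathrm{rank}\,P(Y)\big)\le2.$$
Jensen and Cauchy–Schwarz give $I_1\le C\mathsf e\sqrt{(\mathsf n+1)\log(ep)}$.

(ii) The point $y'=\rho(\bar x+(1-\epsilon)(X-\bar x))$ lies in $K'$, so $|v|^2\le\langle v,Y-y'\rangle$. Since $Y-y'=\epsilon(Y-\rho\bar x)+(1-\epsilon)\sqrt\epsilon\,G$, we obtain $\mathsf e^2\le\epsilon(I_1+\mathsf n)$.

(iii) The law of $(Y,Y')$ has density at most $e^\ell$ relative to $\gamma\otimes\gamma$. Thus $\mathbb E\exp(u\langle Y',v\rangle-u^2|v|^2/2)\le e^\ell$ for all real $u$. Jensen's inequality and optimization in $u$ give
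$$\sqrt\epsilon\,I_2=\mathbb E\langle Y',v\rangle\le\mathsf e\sqrt{2\ell}.$$
The same reasoning gives $|\bar x|\le\sqrt{2\ell}$.

(iv) For $x$ on facet $j$, we have $\mathbb E\langle a_j,v(\rho x+\sqrt\epsilon\,G)\rangle\ge\rho\epsilon\delta_j$. The Gaussian divergence theorem on $K$ therefore gives $\rho\epsilon\sum_jw_j\delta_j\le I_2$.

By (i) and (ii), $\mathsf e\le C\sqrt{\epsilon(\mathsf n+1)}$. Substituting $X=\rho Y-\sqrt\epsilon\,Y'$ into the definition of $I_2$ gives
$$\mathsf n=\rho I_2+I_1+\rho\,\mathbb E\langle\bar x,v\rangle\le C\sqrt{\ell(\mathsf n+1)}+C\sqrt{c_1}\,(\mathsf n+1).$$
For small $c_1$, this implies $\mathsf n+1\le C\ell$. Then $I_2\le C\ell$ by (iii), and (iv) finishes the proof. ∎

**Lemma 8.** *Let $\ell\ge\log(ep)$ be an integer, and let $\Lambda_1=C_1\ell^2$ for a large absolute $C_1$. For every polyhedron $K=\{z:\langle a_j,z\rangle\le b_j\ \forall j\}$ with at most $p$ constraints in dimension at most $p$, and every $0\le q\le\ell$,*
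$$\Big|\int_K\langle H_q,T\rangle\,d\gamma\Big|\le\gamma(K)\Lambda_1^q[T]_{2q\ell}+(p\Lambda_1)^qe^{-\ell/2}[T].$$

*Proof.* We induct on $q$, the case $q=0$ being trivial. If $\gamma(K)<e^{-\ell}$, use Cauchy–Schwarz and
$$\|\langle H_q,T\rangle\|_{L^2(\gamma)}\le(qp)^{q/2}[T].\tag{4}$$
So assume $\gamma(K)\ge e^{-\ell}$. Discard redundant constraints and normalize the slopes.

*Slices.* Let $E$ be spanned by at most $\ell$ slopes. For $y\in E$, put $K_y=\{z\in E^\perp:y+z\in K\}$. This is a polyhedron whose slopes are the projections of the $a_j$. A vector that is $m$-sparse for these is $(m+\dim E)$-sparse for the original slopes.

Expand $\int_{K_y}\langle H_q(y+z),T\rangle\gamma(dz)$ according to which tensor slots are assigned to $E$. A set of $i$ such slots contributes a factor at most
$$\mathbb E(|y|+|G_E|)^i\le\beta(y)^i,\qquad\beta(y)=|y|+\sqrt{2\ell},$$
where $G_E$ is standard Gaussian on $E$. If the lemma holds at order $q-i$, the corresponding term is bounded by
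$$\beta(y)^i\Big\{\gamma(K_y)\Lambda_1^{q-i}[T]_{2(q-i)\ell+\dim E}+(p\Lambda_1)^{q-i}e^{-\ell/2}[T]\Big\}.\tag{5}$$

*Terms with $i\ge1$.* Take $E$ from Lemma 7 and integrate (5) over $y$. Put $\beta_0=8\sqrt\ell$. We have $\int\beta^\ell d\gamma\le(2\sqrt{2\ell})^\ell$. Hölder's inequality and $\gamma(K)\ge e^{-\ell}$ then give
$$\int\beta(y)^i\gamma(K_y)\,\gamma(dy)\le\gamma(K)\beta_0^i,\qquad\int\beta^i\,d\gamma\le\beta_0^i .$$

*The term with $i=0$.* Let $P$ project onto $E^\perp$, and put $T_j=T(Pa_j,P\,\cdot,\dots,P\,\cdot)$. By the divergence theorem, this term is minus the sum over $j$ of the Gaussian surface integral of $\langle H_{q-1},T_j\rangle$ on facet $j$. Note that $[T_j]_m\le|Pa_j|[T]_{m+\ell}$ for $m\ge1$.

Facet $j$ is the slice at $y_j=b_ja_j$ for the subspace $\mathrm{span}(a_j)$, weighted by $\phi(b_j)$. So (5) applies with $q-1$ in place of $q$. If $|b_j|\le6\sqrt\ell$, then $\beta(y_j)\le\beta_0$. Otherwise, $\phi(b_j)\beta(y_j)^i\le e^{-2\ell}\beta_0^i\le\gamma(K)\beta_0^i/p$. By Lemma 7,
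$$\sum_j|Pa_j|\phi(b_j)\gamma(K_{y_j})\beta(y_j)^i\le C\ell^2\gamma(K)\beta_0^i,\qquad\sum_j\phi(b_j)\beta(y_j)^i\le p\beta_0^i .$$

*Summation.* Summing over sets of slots, the coefficient of $\gamma(K)[T]_{2q\ell}$ is at most $(q\beta_0+C\ell^2)(\Lambda_1+\beta_0)^{q-1}$. The coefficient of $e^{-\ell/2}[T]$ is at most $(q\beta_0+p)(p\Lambda_1+\beta_0)^{q-1}$. For large $C_1$, these are at most $\Lambda_1^q$ and $(p\Lambda_1)^q$. ∎

*Proof of Proposition 4.* Take $\ell=\lceil C_2L^2\rceil$, $\Lambda=2\Lambda_1$, and $m=\lceil20L\ell\rceil+3$. First let $x=0$ and $\Sigma=I$, so that $\nabla^qf_I(0)=\mathbb E[f(G)H_q(G)]$.

Partition space into at most $p^3$ cells according to the three maximizing indices. For each cell, let $E$ be the span of the three maximizing slopes. Up to a null set, the slice of the cell at $y\in E$ is a polyhedron whose slopes are projections of the $a_j$. The function $f$ is constant on this slice.

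If $|y|\le\Lambda_1/2$, then $\beta(y)\le\Lambda_1$, and we sum (5) over all sets of slots. The other slices have total measure at most $p^3e^{-\ell}$ and are handled by (4). The result is
$$|\langle\nabla^qf_I(0),T\rangle|\le\Lambda^q\,\mathbb E|f(G)|\,[T]_m+2p^3(p\Lambda)^qe^{-\ell/2}[T].$$
For large $C_2$, the last coefficient is at most $(pt)^{-10q}$ whenever $1\le q\le10L$.

In general, apply this bound to $z\mapsto f(x+\Sigma^{1/2}z)$, whose slopes are $\Sigma^{1/2}a_j$, and to the form $T(\Sigma^{-1/2}\cdot,\dots,\Sigma^{-1/2}\cdot)$. ∎

## Appendix C. Proof of Theorem 1

**Reduction to bounded rows.** In case (b), $\|\mathbf D_i\|_\infty\le b$. In case (c), Hoeffding's inequality gives $\|\mathbf D_i\|_\infty\le2\nu\log(2n^2(d+d'))$ for every possible row, with probability at least $1-1/n$ over $\mathbf D^\circ$. We condition on such a $\mathbf D^\circ$.

In case (a), the entries of $\mathbf D_i$ have sub-exponential norm at most $C\nu$. We condition on $\max_i\|\mathbf D_i\|_\infty\le C\nu L$, which fails with probability at most $t^{-4}$. The rows remain i.i.d., and their mean moves by at most $C\nu t^{-2}$. Both changes are within the asserted bound.

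We may thus assume $\|\mathbf D_i-\mathbb E\mathbf D_i\|_\infty\le b'=\tilde O(b)$. If $t=\tilde O(1)$, both statistics are $\tilde O(b)$ outside probability $1/t$, and the theorem follows. So let $t$ be large.

In this appendix, $X_i$ lists the entries of $\pm(\mathbf D_i-\mathbb E\mathbf D_i)/b'$, with covariance $\Gamma$ and sample covariance $\hat\Gamma$. The slopes are the coordinate vectors, and $M(x)=\max_jx_j$. For distribution functions, write $\Psi\approx\tilde\Psi$ if, for some $\delta=\tilde O(t^{-1/2})$,
$$\Psi(r-\delta)-Ct^{-2}\le\tilde\Psi(r)\le\Psi(r+\delta)+Ct^{-2}\quad\text{for all }r.$$

**Smoothing.** Put $\Lambda_0=CmL$. Choose $\epsilon=\tilde O(t^{-1/2})$ so that $\epsilon\ge8e^2\Lambda^2/\sqrt t$, and so that $\theta=\sqrt m/(\epsilon\sqrt t)$ makes $\theta(\Lambda+\sqrt{\Lambda_0})$ smaller than a small constant. Let
$$f=\big(1+e^{(M-r)/\epsilon}\big)^{-1}.$$
The derivative $\partial_rf$ changes by a factor at most $e$ when $M-r$ moves by at most $\epsilon$. Each $\epsilon\,\partial_jf$ is a test function, and $\sum_j|\partial_jf|=\partial_rf$. So for $\Sigma\succeq\epsilon^2I$ and $2\le q\le10L$, the bound (2) gives
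$$|\langle\nabla^qf_\Sigma,T\rangle|\le\Lambda^{q-1}\,\partial_rf_\Sigma\,\max_j[T(\mathbf e_j,\cdot)]_{m,\Sigma}+(pt)^{-8}\|T\|_\infty.\tag{6}$$

**Gaussian approximation.** Let $G_i\sim N(0,\Gamma)$ be independent, and put
$$\Psi_i(r)=\mathbb Ef\big(\epsilon G+t^{-1/2}(G_1+\dots+G_i+X_{i+1}+\dots+X_t)\big).$$
At step $i$, take $\Sigma=\epsilon^2I+(i-1)\Gamma/t$. An $m$-sparse $v$ with $v^T\Sigma v\le1$ satisfies $\|v\|_1\le\theta\sqrt t$ and $v^T\Gamma v\le2t/i$. If $T$ is the $q$th moment tensor of $X_i/\sqrt t$ or $G_i/\sqrt t$, with $q\ge3$, Hölder's inequality gives
$$[T(\mathbf e_j,\cdot)]_{m,\Sigma}\le\frac{2\,q!\,\theta^{q-3}}{i\sqrt t},\qquad\|T\|_\infty\le q!.$$

Expand $f_\Sigma$ about $t^{-1/2}\sum_{l>i}X_l$, with remainder of order $q_0=\lceil5L\rceil$. Terms of order at most two agree for $X_i$ and $G_i$. Both $\mathbb E\|X_i\|_\infty^{q_0}$ and $\mathbb E\|G_i\|_\infty^{q_0}$ are at most $p\,q_0!$. By (6), the remainders are therefore at most $Cp\{(\Lambda\theta)^{q_0-1}+(pt)^{-8}\}\le Ct^{-3}$. Summing the other terms,
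$$|\Psi_i(r)-\Psi_{i-1}(r)|\le\frac{8e\Lambda^2}{i\sqrt t}\Psi_{i-1}'(r)+Ct^{-3}.$$
With $\delta_i=8e^2\Lambda^2/(i\sqrt t)\le\epsilon$, this places $\Psi_i(r)$ between $\Psi_{i-1}(r-\delta_i)-Ct^{-3}$ and $\Psi_{i-1}(r+\delta_i)+Ct^{-3}$. Since $\sum_i\delta_i=\tilde O(t^{-1/2})$, we obtain $\Psi_0\approx\Psi_t$.

**Bootstrap approximation.** Put $\Sigma_u=\epsilon^2I+\Gamma+u(\hat\Gamma-\Gamma)$ for $0\le u\le1$. Apply Bernstein's inequality on $\frac14$-nets, in the $\Sigma_0$-norm, of the coordinate subspaces of dimension at most $m$. With probability at least $1-t^{-2}$, all $j$ and all $m$-sparse $v$ with $v^T\Sigma_0v\le1$ satisfy
$$|\mathbf e_j^T(\hat\Gamma-\Gamma)v|\le C\sqrt{\Lambda_0/t},\qquad|v^T(\hat\Gamma-\Gamma)v|\le C\big(\theta\sqrt{\Lambda_0}+\Lambda_0/t\big)\le\tfrac12 .$$
On this event, (6) and the heat equation give
$$|\partial_uf_{\Sigma_u}(0)|\le\delta\,\partial_rf_{\Sigma_u}(0)+Ct^{-3},\qquad\delta=\tilde O(t^{-1/2}).$$
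Integrating along the lines $r\pm\delta u$ shows that $\Psi_t\approx f_{\Sigma_1}(0)$ as functions of $r$.

**Conclusion.** The function $\Psi_0$ is the distribution function of $Z_t/b'$ after a Gaussian and a logistic perturbation. These have size at most $C\epsilon L$ outside probability $t^{-2}$. The same is true of $f_{\Sigma_1}(0)$ and $Z_t^\star/b'$. Thus the two unperturbed distribution functions are related by $\approx$, and we may take $\delta\ge t^{-1/2}$.

Since $Z_t/b'\in[0,\sqrt t]$, it suffices to consider Borel sets $A\subset[0,\sqrt t]$. The set $A^{2\delta}$ is a disjoint union of at most $t$ intervals $[x_l,y_l]$, and $A\subset\bigcup_l(x_l+\delta,y_l-\delta]$. Summing over these intervals gives
$$\mathbb P(Z_t/b'\in A)\le\mathbb P(Z_t^\star/b'\in A^{2\delta}\,|\,\mathbf S)+C/t.\qquad∎$$

## Appendix D. Proof of Proposition 5

**Step 1: smoothing in all directions.** We claim there is $\eta=\tilde O(t^{-1/2})$ such that every test function $f$ satisfies
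$$\mathbb Ef(W+\sigma G)=\mathcal E(f)+\tilde O(\sigma^2),\qquad\eta\le\sigma\le1.\tag{7}$$
Let $\mathsf P$ and $\mathsf Q$ average a function over translations by $Y_1/\sqrt t$ and $G/\sqrt t$, and put $\mathsf D=\mathsf P-\mathsf Q$. Expand $(\mathsf Q+\mathsf D)^t$ and group terms by the position of the $\bar L$th factor $\mathsf D$. This gives Bergström's identity
$$\mathsf P^t=\sum_{j<\bar L}\binom tj\mathsf D^j\mathsf Q^{t-j}+\sum_{i=0}^{t-\bar L}\binom{i+\bar L-1}{\bar L-1}\mathsf D^{\bar L}\mathsf Q^i\mathsf P^{t-\bar L-i}.$$
Apply it to $f_{\sigma^2I}$, and write $i_0=\sigma^2t$.

The first two moments of $Y_1$ and $G$ agree, so each factor $\mathsf D$ is a difference of third-order integral Taylor remainders. By (3) and Lemma 9, there is $\lambda_0=\tilde O(1)$ with
$$\|\mathsf D^j\mathsf Q^if_{\sigma^2I}\|_\infty\le\big(\lambda_0(i+i_0)^{-3/2}\big)^j,\qquad1\le j\le\bar L .$$
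Choose $\eta$ so that $i_0\ge\max(\bar L,e^4\lambda_0^2)$. The second sum is then at most $t(\lambda_0/\sqrt{i_0})^{\bar L}\le1/t$. The terms with $2\le j<\bar L$ total at most $\sum_{j\ge2}(\lambda_0/\sqrt t)^j=\tilde O(1/t)$.

After one more order of Taylor expansion, the terms $j=0,1$ give
$$f_{(1+\sigma^2)I}(0)+\frac1{6\sqrt t}\big\langle\nabla^3f_{(1+\sigma^2-1/t)I}(0),\mathbb EY_1^{\otimes3}\big\rangle+\tilde O(1/t).$$
By the heat equation and (3), replacing both covariances by $I$ costs $\tilde O(\sigma^2)$. This proves (7).

**Step 2: removing the smoothing.** Now let $f=g(M)$ with $g(y)=\Phi((1-y)/h)$, so that $\|g^{(j)}\|_\infty\le(\sqrt j/h)^j$. Put $\sigma=\bar L\eta$ and $h'=h(1+\sqrt{2L})$. We may assume $h'\le1/4$, since otherwise the claim is trivial.

Take $\lambda$ large enough that $2\sigma\max_j|\langle a_j,G\rangle|$, over the slopes of $M$, has mean at most $h$ and exceeds $h$ with probability at most $1/t$. Define
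$$R_u(x)=\mathbb EM(x+uG)-M(x).$$
As a function of $u\ge0$, this is nonnegative, convex, and zero at $u=0$. In particular it is nondecreasing.

Let $a$ be a maximizing slope at $x$, and let $c_l$ be the coefficients of Lemma 10. For large $\lambda$,
$$\Big|\sum_lc_l\,\mathbb Eg\big(M(x)+l\eta\langle a,G\rangle\big)\Big|\le\Big(\frac{2\bar L\eta}{\tau h}\Big)^{2\bar L}\le\frac1t .$$
The difference $M(x+l\eta G)-M(x)-l\eta\langle a,G\rangle$ is nonnegative, with mean at most $R_\sigma(x)$. If $|M(x)-1|>h'$, then $g$ varies by at most $1/t$ within distance $h$ of $M(x)$. Otherwise we use $|g'|\le1/h$. Hence
$$\Big|\sum_lc_l\,\mathbb Ef(x+l\eta G)\Big|\le\frac{2\bar L}h\,1\{|M(x)-1|\le h'\}\,R_\sigma(x)+\tilde O(1/t).\tag{8}$$

Convexity bounds this remainder by a smoothed quantity:
$$R_\sigma(x)\le R_{2\sigma}(x)-R_\sigma(x)=\mathbb ER_{\sqrt3\sigma}(x+\sigma G).$$
The right side of (8) is therefore at most $2\bar L\,\mathbb E\psi(x+\sigma G)+\tilde O(1/t)$, where
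$$\psi(y)=h^{-1}\,1\{|M(y)-1|\le2h'\}\,R_{\sqrt3\sigma}(y).$$

**Step 3: bounding the remainder.** For $z\sim N(0,3\sigma^2I)$, we have
$$R_{\sqrt3\sigma}(y)=\tfrac12\mathbb E\big[M(y+z)+M(y-z)-2M(y)\big].$$
So $\psi$ is a mixture of nonnegative test functions with total weight at most 1. Both (3) and (7) apply to it, and they give
$$\mathbb E\psi(W+\sigma G)\le\tilde O(1)\,\mathbb E\psi(G)+\tilde O(1/t).$$

By (3), $|\frac d{du}\mathbb E\psi(uG)|\le\tilde O(1)(\mathbb E\psi(uG)+t^{-5})$ for $1\le u\le2$. Gronwall's inequality gives $\mathbb E\psi(G)\le e(\mathbb E\psi(uG)+t^{-5})$ for $u\in[1,1+\theta]$, where $1\le1/\theta=\tilde O(1)$.

Homogeneity of $M$ and convexity give $R_{\sqrt3\sigma}(uy)=uR_{\sqrt3\sigma/u}(y)\le R_{\sqrt3\sigma}(y)$ for $u\ge1$. For each $y$, the set of $u\in[1,2]$ with $|uM(y)-1|\le2h'$ has length at most $16h'$. Averaging over $u\in[1,1+\theta]$,
$$\mathbb E\psi(G)\le\frac{16eh'}{\theta h}\,\mathbb ER_{\sqrt3\sigma}(G)+et^{-5}.$$
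Finally,
$$\mathbb ER_{\sqrt3\sigma}(G)=\big(\sqrt{1+3\sigma^2}-1\big)\mathbb EM(G)=\tilde O\big(1/(\tau t)\big)=\tilde O(h^2).$$

We have shown that $\sum_lc_l\mathbb Ef(W+l\eta G)=\tilde O(h^2)$. Apply (7) to each term with $l\ne0$, and use $c_0=1$ and $\sum_{l\ne0}c_l=-1$. ∎

## Appendix E. Proof of Proposition 6

We may assume that $1/h$ exceeds any required $\tilde O(1)$.

**Step 1: perturbing the covariance.** Put $\Psi(\Sigma)=\mathbb P(\|\Sigma^{1/2}G\|\le r)$, and define
$$\Omega=\frac{\mathbb E[(I-GG^T)1\{\|G\|\le r\}]}{rF'(r)},\qquad\mu=\frac{rF'(r)}{F(r)(1-F(r))}.$$
Differentiating $\Psi(uI)=F(r/\sqrt u)$ shows that $\mathrm{tr}\,\Omega=1$. The sub-Gaussian bound in part (i) of the proof of Lemma 7, together with symmetry, shows that $\Omega\succeq0$. By Lemma 11, $\mu$ is bounded below by an absolute constant.

Suppose $I+\Delta\succeq t^{-3}I$, and that $\|\Delta\|_*$ is below the reciprocal of a suitable $\tilde O(1)$. Apply (3) to $1\{\|x\|\le r\}$ and to its complement. For $j=1,2$ and $0\le u\le1$,
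$$\Big|\frac{d^j}{du^j}\Psi(I+u\Delta)\Big|\le\tilde O(\|\Delta\|_*^j)\big(\min(\Psi,1-\Psi)+t^{-5}\big).$$
By Gronwall's inequality, $\min(\Psi,1-\Psi)\ge t^{-2}/2$ along the segment. With $\mathrm{logit}(x)=\log\frac x{1-x}$, Taylor's formula gives
$$\mathrm{logit}\,\Psi(I+\Delta)=\mathrm{logit}\,F(r)-\tfrac\mu2\langle\Omega,\Delta\rangle+\tilde O(\|\Delta\|_*^2).\tag{9}$$
The case $j=1$ also shows that $\mu=\tilde O(1)$ and $\langle\Omega,\Delta\rangle=\tilde O(\|\Delta\|_*)$.

**Step 2: linearizing the bootstrap quantile.** Define
$$U=\tfrac12\langle\Omega,\tilde\Sigma-I\rangle=\frac1{2t}\sum_{i\le t}(X_i^T\Omega X_i-1).$$
Work on the event of Lemma 9, where $U=\tilde O(t^{-1/2})$. For $\theta=\tilde O(h)$, apply (9) to $e^{-2\theta}I$ and to $e^{-2\theta}(\hat\Sigma+t^{-2}I)$. We obtain
$$\begin{aligned}\mathrm{logit}\,F(re^\theta)&=\mathrm{logit}\,F(r)+\mu\theta+\tilde O(h^2),\\ \mathrm{logit}\,\hat F(re^\theta)&=\mathrm{logit}\,F(r)+\mu(\theta-U)+\tilde O(h^2).\end{aligned}\tag{10}$$
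In the second line, the added covariance $t^{-2}I$ has been removed. This is justified because the corresponding noise moves the norm by $\tilde O(1/t)=r\,\tilde O(h^2)$ outside probability $t^{-5}$. Since $\mu$ is bounded below, (10) implies
$$\hat F^{-1}(F(re^\theta))=r\big(1+\theta+U+\tilde O(h^2)\big).$$

Take $\theta=h\zeta$, discarding the event $|\zeta|>\sqrt{2L}$. By (10), $\mathbb EF(re^{h\zeta})=F(r)+\tilde O(h^2)$. It thus suffices to prove, for deterministic $r'=r(1+\tilde O(h^2))$, that
$$\mathbb P\big(Z_{Jt}\le r'(1+h\zeta+U)\big)=F(r)+\tilde O(h^2).\tag{11}$$

**Step 3: applying Proposition 5.** For $i\le t$, let $V_i=J^{-1/2}\sum_{l=0}^{J-1}X_{i+lt}$. Append at most one coordinate to obtain a polynomial vector $Y_i$ whose span contains $X_i^T\Omega X_i-1$. The $Y_i$ are i.i.d. If $\|\cdot\|$ ignores the added coordinate, then $Z_{Jt}=\|W\|$ and $U=\langle w,W\rangle$ for a deterministic $w$. Because $\Omega\succeq0$ has trace 1, Lemma 9 gives $|w|\le C/\sqrt t$.

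The left side of (11) equals $\mathbb Ef(W)$, where
$$f=\Phi((1-M)/h),\qquad M(x)=\|x\|/r'-\langle w,x\rangle .$$
Use the $p$ slopes $a_j$ and $a_j/r'\pm w$, with $\tau=\min(r,1)/3$. For $\lambda'\ge3\lambda$, Proposition 5 gives $\mathbb Ef(W)=\mathcal E(f)+\tilde O(h^2)$.

**Step 4: cancellation by symmetry.** Since $H_3$ is odd, the second term of $\mathcal E(f)$ involves only $f(x)-f(-x)$. This is a test function, and (10) gives
$$\mathbb E|f(G)-f(-G)|\le\mathbb P\big(\big|\|G\|/r'-1\big|\le\tilde O(h)\big)+C/t=\tilde O(h).$$
By (3), the second term is $\tilde O(h/\sqrt t)=\tilde O(h^2)$.

For the first term, put $\theta=(h^2+|w|^2)^{1/2}$, $\zeta_1=(h\zeta+\langle w,G\rangle)/\theta$, and $v=w/\theta$. For large $\lambda'$, we have $|v|\le1/2$. Given $\zeta_1=y$, the vector $G$ has law $N(yv,I-vv^T)$. Hence
$$\Upsilon(y,u)=\mathbb P(\|G\|\le r'u\mid\zeta_1=y)$$
is even in $y$. By (3) and the heat equation, $\partial_u^2\Upsilon=\tilde O(1)$ for $|y|\le\sqrt{2L}$ and $\frac12\le u\le2$.

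Expand $\mathbb Ef(G)=\mathbb E\Upsilon(\zeta_1,1+\theta\zeta_1)$ in its second argument, on the event $|\zeta_1|\le\sqrt{2L}$. The linear term is odd in $\zeta_1$ and has mean zero. So $\mathbb Ef(G)=F(r')+\tilde O(h^2)=F(r)+\tilde O(h^2)$, which proves (11). ∎

## Appendix F. Proof of Theorem 2

Let $\varrho$ be the $k$th smallest of $B$ independent copies $\log\|G_i\|$ of $\log\|G\|$, independent of the sketch. Let $\omega$ be its density. Then $F(e^\varrho)$ is a uniform order statistic with mean $k/(B+1)$. Also, $\hat F^{-1}(F(e^\varrho))$ has the conditional law of $\sqrt t\,\varepsilon^\star_{(k)}$. The coverage error is therefore $\int\mathrm{err}(y)\,\omega(y)\,dy$.

**Step 1: smoothness of $\omega$.** We show that, for some $\lambda_2=\tilde O(1)$,
$$\|\omega^{(j)}\|_1\le(\lambda_2\sqrt B)^j,\qquad j\le2\bar L.\tag{12}$$
For $1\le l\le2\bar L$, put
$$u_l=\mathbb E\big[\langle H_{2l}(G),I^{\otimes l}\rangle\,\big|\,\|G\|\big].$$
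Applying (2) to the test function $\mathrm{sign}(u_l)1\{|u_l|>2\Lambda^{2l}\}$ shows that $\mathbb P(|u_l|>2\Lambda^{2l})\le(pt)^{-20l}$. Gaussian hypercontractivity gives $\|u_l\|_4\le(6l\sqrt p)^l$. By Hölder's inequality, $\|u_l\|_2\le3\Lambda^{2l}$.

Differentiate the likelihood ratio of $e^\theta G$ relative to $G$ a total of $q$ times at $\theta=0$. Let $S_q(\|G\|)$ be the conditional expectation of the result given $\|G\|$. By the heat equation, $S_q$ is a combination of $u_1,\dots,u_q$ with nonnegative coefficients of sum at most $(2q)^q$. So for $1\le q\le2\bar L$, we have $\mathbb ES_q=0$ and $\|S_q\|_2\le\lambda_1^q$, where $\lambda_1=\tilde O(1)$.

Multiplying every $G_i$ by $e^\theta$ shifts $\varrho$ by $\theta$. For smooth compactly supported $g$, differentiation therefore gives
$$\mathbb Eg^{(j)}(\varrho)=\mathbb E[g(\varrho)\Pi^{(j)}(0)],\qquad\Pi(\theta)=\prod_{i=1}^B\Big(1+\sum_{q=1}^jS_q(\|G_i\|)\frac{\theta^q}{q!}\Big).$$
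On the complex circle $|\theta|=1/(2\lambda_1\sqrt B)$, independence and centering give $\mathbb E|\Pi(\theta)|^2\le(1+1/B)^B\le e$. Cauchy's estimate yields $\|\omega^{(j)}\|_1\le2\,j!\,(2\lambda_1\sqrt B)^j$, which proves (12).

**Step 2: localization.** Some slope has length 1, so $F(r)\le r$. Since $B\le2k$,
$$\mathbb P(e^\varrho\le r)\le\binom Bkr^k\le(4r)^k.\tag{13}$$
Let $\chi$ be the distribution function of the average of $2\bar L+1$ independent uniform variables on $[-1,0]$. It satisfies $|\chi^{(j)}|\le(CL)^j$ for $j\le2\bar L$. Write $\omega=\sum_{i\ge0}\omega_i$, where
$$\omega_0=\omega\chi,\qquad\omega_i=\omega\,\{\chi(\cdot+i)-\chi(\cdot+i-1)\}\quad(i\ge1).$$
Each $\omega_i$ is nonnegative and vanishes below $-i-1$. For $i\ge1$, it also vanishes above $-i+1$. By (12), (13), and $k\ge2$,
$$\|\omega_i\|_1\le Ce^{-2i},\qquad\|\omega_i^{(2\bar L)}\|_1\le(\lambda_3\sqrt B)^{2\bar L},\qquad\lambda_3=\tilde O(1).$$

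**Step 3: averaging.** Put $h_i=\lambda'e^{i+1}/\sqrt t$. Lemma 10 and $|\mathrm{err}|\le1$ give
$$\Big|\sum_lc_l\int\omega_i(y)\,\mathbb E\,\mathrm{err}(y+lh_i\zeta)\,dy\Big|\le\big(h_i\lambda_3\sqrt{2\bar LB}\big)^{2\bar L}.$$
The right side is at most $1/t$ whenever $e^{-i}\ge x:=\lambda_4\sqrt{B/t}$, for a suitable $\lambda_4=\tilde O(1)$. The hypothesis on $B$ ensures that $4ex\le1/2$.

Consider a term with $l\ne0$. The set where $F(e^y)\notin[t^{-2},1-t^{-2}]$ has $\omega$-measure at most $2B/t^2$. On the rest of the support of $\omega_i$, Proposition 6 applies with $h=|l|h_i$. The term is thus at most
$$\tilde O(h_i^2)\|\omega_i\|_1+2B/t^2=\tilde O(1/t).$$
Hence $\int\mathrm{err}\cdot\omega_i=\tilde O(1/t)$ for each of the $O(L)$ indices with $e^{-i}\ge x$.

By (13), the remaining pieces have total mass at most
$$(4ex)^k\le Cx^22^{-k}=\tilde O(B2^{-k}/t)=\tilde O(1/t).\qquad∎$$

## Appendix G. Proof of Theorem 3

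Here the $\mathbf D_i$ are independent uniform signs. Put $Y=t^{-1/2}\sum_i\mathbf D_i$ and $T=Y/\sqrt{1-Y^2/t}$, allowing infinite values. Then $Z_t=|Y|$, and $Z_t^\star$ has the conditional law of $\sqrt{1-Y^2/t}\,|\zeta|$. The number $\mathcal R$ of bootstrap samples below $Z_t$ is conditionally binomial with parameters $B$ and $V=2\Phi(|T|)-1$. Also, $\pi_k=\mathbb P(\mathcal R<k)$.

**Part 1.** The variable $Z_t$ is supported on a lattice of spacing $2/\sqrt t$. If $Y^2\le t/2$ and $c_0$ is small, the $(c_0/\sqrt t)$-neighborhood of this lattice has bootstrap probability at most $1/2$.

**Part 2.** We have $\pi_B=1-\mathbb Eg(T)$ for the smooth function $g=(2\Phi-1)^B$, and $\mathbb Eg(\zeta)=1/(B+1)$. Taylor's formula gives
$$\mathbb Eg(T)=\mathbb Eg(Y)+\frac{\mathbb E[\zeta^3g'(\zeta)]}{2t}+o(1/t).$$
A sign has fourth cumulant $-2$, so Lindeberg replacement gives
$$\mathbb Eg(Y)=\mathbb Eg(\zeta)-\frac{\mathbb Eg^{(4)}(\zeta)}{12t}+o(1/t).$$
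Since $\mathbb Eg^{(4)}(\zeta)=\mathbb E[(\zeta^3-3\zeta)g'(\zeta)]$, we obtain $c_B=\mathbb E[(5\zeta^3+3\zeta)g'(\zeta)]/12>0$.

**Part 3.** For large $t$, the support of $V$ omits an interval $(v-2\delta,v+2\delta)$ with $v\in[0.9,0.95]$ and $\delta=c_1/\sqrt t$. By the Berry–Esseen theorem for $Y$, every interval of length $\delta$ has probability at most $C\delta$ under $V$.

Put $k_1=\lceil B(v-\delta)\rceil$ and $k_2=\lfloor B(v+\delta)\rfloor$. For $B\ge C_0t$, Hoeffding's inequality gives
$$\pi_{k_2}-\pi_{k_1}\le\mathbb P(|\mathcal R/B-v|\le\delta)\le C\delta\sum_{i\ge1}e^{-2Bi^2\delta^2}\le\delta/2 .$$
The two nominal levels differ by at least $\delta$. So one of the two coverage errors is at least $\delta/4$. ∎

## Appendix H. Technical lemmas

**Lemma 9.** *A polynomial $P$ of degree at most 4, in any number of independent copies of $s$, satisfies $\|P\|_u\le Cu^{10}\|P\|_2$ for $u\ge2$. Consequently, for i.i.d. polynomial vectors $Y_i$, we have $\mathbb E\|Y_1\|_*^4+\mathbb E\|G\|_*^4=\tilde O(1)$, and with probability at least $1-1/t$,*
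$$\|\bar Y\|_*+\Big\|\frac1t\sum_iY_iY_i^T-I\Big\|_*=\tilde O(t^{-1/2}).$$

*Proof.* The first assertion is a standard form of hypercontractivity (cf. Mossel et al., 2010). For martingale differences $d_l$, a constant $a$, and $u\ge2$, Rio (2009) gives
$$\Big\|a+\sum_ld_l\Big\|_u^2\le a^2+(u-1)\sum_l\|d_l\|_u^2 .$$
Expand $P$ in products of the orthonormal polynomials $\varphi_i$ of $s$, and group terms by their last variable. This gives $d_l=\sum_{1\le i\le4}\varphi_i(s_l)P_{l,i}$, where $P_{l,i}$ has lower degree and depends on earlier variables. Moreover, $\sum_{l,i}\|P_{l,i}\|_2^2=\mathrm{var}(P)$ and $\|\varphi_i(s)\|_u\le Cu^2$. Induction on the degree proves the first assertion.

For the other assertions, use the same inequality for i.i.d. sums, take maxima over $\mathcal V$ or $\mathcal V^2$ with $u=\log|\mathcal V|+L$, and apply Markov's inequality. ∎

**Lemma 10.** *Put $c_l=(-1)^l\binom{2\bar L}{\bar L+l}/\binom{2\bar L}{\bar L}$ for $|l|\le\bar L$. Then $c_0=1$, $|c_l|\le1$, and $\sum_lc_l=0$. In both $L^1(\mathbb R)$ and $L^\infty(\mathbb R)$,*
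$$\Big\|\sum_lc_l\,g(\cdot+lu)\Big\|\le|u|^{2\bar L}\,\|g^{(2\bar L)}\|.$$

*Proof.* A difference of order $2\bar L$ with step $u$ equals $u^{2\bar L}$ times an average of translates of $g^{(2\bar L)}$. ∎

**Lemma 11.** *There is an absolute $c_1>0$ such that $rF'(r)\ge c_1F(r)(1-F(r))$ for all $r>0$.*

*Proof.* Let $K$ be closed, convex, and symmetric, and let $P$ be a symmetric strip with $\gamma(P)=\gamma(K)$. Latała and Oleszkiewicz (1999) proved that $\gamma(uK)\ge\gamma(uP)$ for $u\ge1$. Take $K=\{\|x\|\le r\}$, write $F(r)=2\Phi(a)-1$, and differentiate at $u=1$. This gives $rF'(r)\ge2a\phi(a)\ge c_1F(r)(1-F(r))$. ∎
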